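# POWER LAWS FROM RANKS IN THE HETEROGENEOUS SCALES MODEL

Claude

*Autonomous unpublished manuscript*

In the heterogeneous scales model, deterministic scales multiply i.i.d. latent variables. Extreme value theory for this model assumes a power law and, separately, the existence of a tail heterogeneity function $R$, which depends only on the ranks in two independent samples. We show that the second assumption can force the first. If the latent distribution is smooth on the logarithmic scale and the scales satisfy the Lipschitz condition of the model, then $R$ exists and is nontrivial if and only if the scales are regularly varying and produce a fixed positive share of the tail. No moment condition is imposed. With three samples instead of two, the equivalence holds for arbitrary scales and every continuous latent distribution, apart from one degenerate type of limit, which implies slow variation. These results are converses of Breiman's lemma that use only the copula. Under a moment condition, we also determine when the single number $R(1,1)$ is enough.

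*MSC2020 subject classifications.* Primary 62G32; secondary 60G70, 26A12, 62H05.

*Key words and phrases.* Extreme value statistics, heterogeneous scales model, Mercerian theorem, ranks, regular variation, tail copula.

## 1. Introduction

Consider $p$ independent observations, each the product of a deterministic scale and a random factor, the factors being i.i.d. One may think of the scale as the lasting quality of a firm or an author, and of the factor as luck. Einmahl and He (2023b), henceforth EH, study such data as the leading example of their theory of heterogeneous extremes. That theory has two ingredients. The first is a regularly varying tail of the average distribution, with extreme value index $\gamma>0$. The second is a function $R$ that measures heterogeneity: if the luck is drawn again, about $kR(x,y)$ units are in the top $kx$ of the first sample and in the top $ky$ of the second. The asymptotic variance of the Hill (1975) estimator is then $\gamma^2(1-R(1,1))$. Later work, such as He and Einmahl (2024) and Daouia, Hachem and Stupfler (2026), also starts from an assumption on the average tail.

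The two ingredients look unrelated. An increasing transformation of the data leaves $R$ unchanged, and it can produce any tail. Yet the nontrivial functions $R$ that EH find in the scales model all come from scales that follow a power law. In this paper, we ask whether this is necessary. Does a stable overlap between two top lists force a power law?

We show that it does in the model of EH when the latent variable $Z$ is smooth on the logarithmic scale, Pareto or uniform. This includes every latent distribution named in EH. If the overlaps of three top lists are also stable, it does so for every continuous $Z$ and arbitrary scales, provided $R$ is not a multiple of $\min\{x,y\}$. Regular variation of the scales and finiteness of $\mathbb EZ_+^{1/\gamma}$ are conclusions of these theorems. So is the form of $R$: up to a constant factor, the formula in Theorem 3.1 of EH is the only possible one. We do not settle whether two samples suffice for every continuous $Z$.

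An equivalent question is whether the tail copula of $(\sigma Z_1,\sigma Z_2)$, with a common random scale $\sigma$, forces regular variation of $\sigma$. The direct implication goes back to Breiman (1965). Engelke, Opitz and Wadsworth (2019) compute tail dependence coefficients for many prescribed classes of $\sigma$ and $Z$. For exponential $Z$ the copula is Archimedean, and for normal $Z$ it is elliptical. There the converse has been studied through the explicit form of the copula; see Charpentier and Segers (2007), Larsson and Nešlehová (2011), Hult and Lindskog (2002) and Schmidt (2002). For general $Z$, the closest results we know are those of Jacobsen et al. (2009) and Damek et al. (2014). They assume that the product is regularly varying, and they need a moment condition and a zero-free Mellin transform. Our two- and three-sample theorems need none of these.

The problem is related to the Mercerian theorems of Drasin and Shea (1976) and Bingham and Inoue (1999); see also Chapter 5 of Bingham, Goldie and Teugels (1987). As in that theory, we pass to limits of shifted measures. For $R(1,1)$ this gives a linear convolution equation, which can have oscillating solutions. For the entire function $R$ it gives a nonlinear equation, because the unknown marginal distribution appears inside $R$. Our main task is to solve that equation. For two samples, we compare Gram determinants of high order, somewhat as high powers force linearity in Beurling and Helson (1953). For three samples, we adapt the operator argument that identifies latent variables from three measurements (Kruskal (1977), Hu and Schennach (2008)).

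Section 2 contains the main results. Section 3 treats the single number $R(1,1)$, and the short Section 4 gives consequences for estimation. All proofs are in Section 5.

## 2. Converse theory for heterogeneous scales

Let $Z,Z_1,Z_2,\dots$ be i.i.d. with a continuous survival function $S$ such that $q:=S(0)>0$. Let $F_\sigma$ be a distribution function with positive left endpoint and quantile function $Q_\sigma$, where $Q_\sigma(0)$ is that endpoint. We observe
$$X_i^{(p)}=Q_\sigma(1-\pi(i)/p)Z_i,\qquad i=1,\dots,p,\tag{1}$$
for some permutation $\pi$. This is model (6) of EH with location zero; a location shift affects neither ranks nor regular variation. These are our only standing assumptions.

Let $\sigma\sim F_\sigma$ be independent of the latent variables. Write $T_\sigma$ and $T$ for the survival functions of $\sigma$ and $\sigma Z$, and $T_p$ for the average survival function of the data.

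**ASSUMPTION 2.1** (Stable ranks of order $j$). There is a function $R_j$ such that, for all $x_1,\dots,x_j>0$ and all sequences $u=u(p)\to0$ with $pu\to\infty$,
$$\frac1{pu}\sum_{i=1}^p\prod_{l=1}^j\mathbb P\big(T_p(X_i^{(p)})<ux_l\big)\to R_j(x_1,\dots,x_j).\tag{2}$$

In this case we say that $R_j$ *exists*. The function $R:=R_2$ is the one in Lemma 2.1 of EH. It is *trivial* if $R\equiv0$. We call it *degenerate* if $R(x,y)=c\min\{x,y\}$ for some $c\ge0$.

Let $\mathcal C_j$ be the distribution function of $(T(\sigma Z_1),\dots,T(\sigma Z_j))$, which is a copula.

**LEMMA 2.1.** *For given $x_1,\dots,x_j$, the convergence (2) holds for all the stated sequences if and only if $\mathcal C_j(ux_1,\dots,ux_j)/u\to R_j(x_1,\dots,x_j)$ as $u\downarrow0$.*

Hence $R_j$ is symmetric, nondecreasing and homogeneous of order one. Since copulas are Lipschitz, the convergence in the lemma is locally uniform.

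**DEFINITION 2.1.** The scales *generate a power law*, with index $\gamma\in(0,\infty)$ and share $\theta\in(0,1]$, if $T_\sigma$ is regularly varying with index $-1/\gamma$, $\mathbb EZ_+^{1/\gamma}<\infty$, and
$$\mathbb EZ_+^{1/\gamma}\,\frac{T_\sigma(t)}{T(t)}\to\theta,\qquad t\to\infty.$$

Then $T$ is regularly varying too. By Breiman's lemma, the limit holds with $\theta=1$ whenever $T_\sigma$ is regularly varying with index $-1/\gamma$ and $Z_+$ has a finite moment of order above $1/\gamma$. Shares below one can occur when the tails of $\sigma$ and $Z$ are comparable; see Proposition 6 in Engelke, Opitz and Wadsworth (2019).

**PROPOSITION 2.1.** (i) *If the scales generate a power law, then $R_j$ exists for every $j\ge2$, $R$ is nondegenerate, and*
$$R_j(x_1,\dots,x_j)=\theta\,\frac{\mathbb E\min_{l\le j}x_l(Z_l)_+^{1/\gamma}}{\mathbb EZ_+^{1/\gamma}}.\tag{3}$$
(ii) *If $R$ exists and is degenerate but nontrivial, then $T_\sigma$ and $T$ are slowly varying.*

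Part (i) is a routine extension of Theorem 3.1 in EH. For its converse we use two regularity conditions.

**ASSUMPTION 2.2** (Lipschitz scales). The function $v\mapsto\log Q_\sigma(1-e^{-v})$ is Lipschitz on $[0,\infty)$.

**ASSUMPTION 2.3** (Smooth latent variable). The function $y\mapsto S(e^y)$ has bounded derivatives of all orders on $\mathbb R$.

Assumption 2.2 is in force throughout Section 3 of EH. It allows bounded, light-tailed and oscillating scale distributions. Assumption 2.3 holds for the normal, Student, Weibull, gamma and lognormal distributions, among many others.

**THEOREM 2.1** (Two samples). *Under Assumptions 2.2 and 2.3, $R$ exists and is nontrivial if and only if the scales generate a power law. In that case $R$ is given by (3).*

A third sample makes both conditions unnecessary.

**THEOREM 2.2** (Three samples). *The following are equivalent:*

(i) *$R$ and $R_3$ exist, and $R$ is nondegenerate;*

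(ii) *the scales generate a power law.*

The two conditions are also unnecessary if the data are already known to have a heavy tail. So in model (1), heterogeneity lowers the limiting variance in EH only when the scales themselves are regularly varying.

**THEOREM 2.3** (Known heavy tail). *If $T$ is regularly varying with index $-1/\gamma<0$, and $R$ exists and is nontrivial, then the scales generate a power law with index $\gamma$.*

**EXAMPLE 1.** Continuity of $S$ cannot simply be dropped. Let $Z\in\{1,2\}$ and let $\sigma$ be Pareto. Take a nonlinear increasing homeomorphism $\phi$ of $(0,\infty)$ with $\phi(2x)=2\phi(x)$. Then $\phi(\sigma)Z=\phi(\sigma Z)$. Replacing $\sigma$ by $\phi(\sigma)$ therefore preserves all ranks in any number of samples, but it destroys regular variation.

## 3. Special case: A single overlap proportion

Put $\chi(u)=\mathcal C_2(u,u)/u$, so that $R(1,1)$ is the limit of $\chi(u)$ as $u\downarrow0$. We now assume only that this one limit exists. For $\alpha>0$ with $\mathbb EZ_+^\alpha<\infty$, define
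$$r(\alpha)=\frac{\mathbb E(Z_1\wedge Z_2)_+^\alpha}{\mathbb EZ_+^\alpha}.$$
This function is continuous and strictly decreasing, with $r(0+)=q$. If all moments of $Z_+$ are finite, its range is $(0,q)$; see Lemma 5.1. The relevant condition is
$$\mathbb E(Z_1\wedge Z_2)_+^{\alpha+i\omega}\ne r(\alpha)\,\mathbb EZ_+^{\alpha+i\omega}\qquad\text{for all real }\omega\neq0.\tag{4}$$

**THEOREM 3.1.** *Let $\alpha>0$, and let $\mathbb EZ_+^\beta<\infty$ for some $\beta>\alpha$.*

(i) *If $\chi(u)\to r(\alpha)$, then for large $t$ both $T(t)$ and $T_\sigma(t)$ lie between two positive multiples of a function that is regularly varying with index $-\alpha$.*

(ii) *If moreover (4) holds, then the scales generate a power law with $\gamma=1/\alpha$ and $\theta=1$. If in addition $\chi(u)-r(\alpha)=O(|\log u|^{-c})$ for some $c>1$, then $t^\alpha T_\sigma(t)$ has a finite positive limit.*

(iii) *If (4) fails at $\omega$, then there is an $F_\sigma$ satisfying Assumption 2.2 for which $\chi(u)\to r(\alpha)$ but $T_\sigma$ is not regularly varying. If $\mathbb EZ_+^{\alpha+i\omega}\ne0$, then neither is $T$.*

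This is a ratio Mercerian theorem. No growth condition on $T_\sigma$ is assumed, because one follows from the single sign change of the kernel. The oscillating example in (iii) is of the kind used by Jacobsen et al. (2009).

**EXAMPLE 2.** For the Weibull distribution $S(x)=\exp(-x^\kappa)$, the ratio of the two expectations in (4) is $2^{-(\alpha+i\omega)/\kappa}$. So (4) fails at $\omega=2\pi\kappa/\log2$, while $\mathbb EZ^{\alpha+i\omega}=\Gamma(1+(\alpha+i\omega)/\kappa)\ne0$. Thus $R(1,1)$ can exist and be positive without a power law. By Theorem 2.1, the entire function $R$ cannot, under Assumption 2.2.

The latent distributions named in EH that violate Assumption 2.3 are covered by the next result.

**COROLLARY 3.1.** *Let $Z$ be Pareto, or uniform on an interval in $[0,\infty)$. Under Assumption 2.2, $\chi(u)$ has a positive limit if and only if the scales generate a power law.*

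## 4. Estimation of the extreme value index

Let $k\to\infty$ and $k/p\to0$. Denote the Hill estimator by
$$\widehat\gamma=\frac1k\sum_{i=0}^{k-1}\log\frac{X_{p-i:p}}{X_{p-k:p}}.$$
Given an independent duplicate of the sample, let $\widehat\chi$ be $1/k$ times the number of units that are in the top $k$ of both samples. This is the estimator of $R(1,1)$ in EH.

**THEOREM 4.1.** (i) *If the scales generate a power law, then $\widehat\gamma\to\gamma$ in probability.*

(ii) *Under the conditions of Theorem 3.1(i), the equation $r(1/\widetilde\gamma)=\widehat\chi$ has a unique solution with probability tending to one, and $\widetilde\gamma\to1/\alpha$ in probability.*

(iii) *Suppose that Assumptions 2.2 and 2.3 hold and that $R$ exists and is nontrivial. If $Z_+$ has a finite moment of order above $1/\gamma$, with $\gamma$ the index from Theorem 2.1, then the heavy tail, stability and $R$-function assumptions of EH (their Assumptions 2.1, 2.2 and 2.4) all hold.*

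Part (i) is a consistency result of the type in Einmahl and He (2023a); by Section 2, its hypothesis can now be obtained from ranks. The estimator in (ii) requires the law of $Z$, but it is unaffected by any increasing distortion of the data. Part (iii) does not remove the bias condition that EH need for asymptotic normality.

## 5. Proofs

We work on the logarithmic scale. Let $M$ be the law of $\log\sigma$, and put
$$s(y)=S(e^y),\qquad s_y(a)=s(y-a),\qquad G(y)=T(e^y)=\int s_y\,dM.$$
The function $s$ is continuous and nonincreasing, with $s(-\infty)=q$ and $s(\infty)=0$. We have
$$\mathcal C_j(G(y_1),\dots,G(y_j))=\int s_{y_1}\cdots s_{y_j}\,dM,\qquad\int e^{zb}s(b)^j\,db=\frac{\mathbb E(Z_1\wedge\dots\wedge Z_j)_+^z}{z},\tag{5}$$
the latter whenever $\operatorname{Re}z>0$ and the moment of order $\operatorname{Re}z$ is finite.

For a measure $\nu$, write $\bar\nu(y)=\nu(y,\infty)$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We write $\nu_n\to\nu$ if $\int f\,d\nu_n\to\int f\,d\nu$ for every bounded continuous $f$ that vanishes on a left half-line. Finally, $M_h=M(h+\cdot)/G(h)$.

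### 5.1. Proofs from Section 2

**PROOF OF LEMMA 2.1.** For nondecreasing $f$ with values in $[0,1]$,
$$0\le\int f\,dF_\sigma-\frac1p\sum_{i=1}^pf(Q_\sigma(1-i/p))\le\frac1p.\tag{6}$$
In particular, $0\le T-T_p\le1/p$ on $(0,\infty)$. For small $u$, choose $t_l>0$ with $T_p(t_l)=ux_l$. The events $\{T_p(X_i^{(p)})<ux_l\}$ and $\{X_i^{(p)}>t_l\}$ agree almost surely. Apply (6) to $f(v)=\prod_lS(t_l/v)$, and use that $\mathcal C_j$ is 1-Lipschitz in each argument. This shows that the left-hand side of (2) is within $(j+1)/(pu)$ of $\mathcal C_j(ux_1,\dots,ux_j)/u$.

It remains to note that every sequence $u_n\downarrow0$ occurs along an admissible sequence $u(p)$. Choose increasing $p_n$ with $p_nu_n\ge n$, and put $u(p)=u_n$ for $p_n\le p<p_{n+1}$. □

**LEMMA 5.1.** *On its domain, $r$ is continuous and strictly decreasing, with $r(0+)=q$. If all moments of $Z_+$ are finite, then $r(\infty)=0$.*

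PROOF. Continuity and the limit at zero follow by dominated convergence. By (5), $r(\alpha)=\int s^2e^{\alpha b}db/\int se^{\alpha b}db\in(0,q)$. Choose $b_0$ with $s(b_0)=r(\alpha)$. For $\alpha'>\alpha$,
$$\int s(s-r(\alpha))e^{\alpha'b}\,db=\int s(s-r(\alpha))e^{\alpha b}\big(e^{(\alpha'-\alpha)b}-e^{(\alpha'-\alpha)b_0}\big)\,db<0,$$
so $r(\alpha')<r(\alpha)$. If $s(L+\delta)>0$ with $\delta>0$, splitting the numerator at $L$ gives $r(\alpha)\le s(L)+e^{-\alpha\delta}/s(L+\delta)$. Here $s(L)$ can be taken arbitrarily small. □

**LEMMA 5.2.** *Suppose that $\liminf_{u\downarrow0}\chi(u)>0$. Then $G>0$, and on $\mathbb R$,*
$$G(y)\le CG(y+1),\qquad\bar M(y)\asymp G(y).\tag{7}$$
*If Assumption 2.2 holds too, then $T_\sigma$ is not slowly varying, and $M(da)\ge cG(a)\,da$ on a right half-line.*

PROOF. If $M$ had a finite right endpoint $a^*$, then $\chi(G(y))\le s(y-a^*)$. This tends to zero as $y$ increases to $\sup\{G>0\}$, a contradiction. So $\sigma$ is unbounded and $G>0$.

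Let $3\eta=\liminf\chi$. Choose $L$ and $\delta>0$ with $0<s(L+\delta)\le s(L)<\eta$. For large $y$,
$$2\eta G(y)\le\int s_y^2\,dM\le s(L)G(y)+\bar M(y-L).$$
Hence $\eta G(y)\le\bar M(y-L)\le G(y+\delta)/s(L+\delta)$. Iteration gives (7) for large $y$. It extends to $\mathbb R$ because $G$ and $\bar M$ are positive, bounded and monotone.

Under Assumption 2.2, $\log\sigma$ is distributed as a nondecreasing $K$-Lipschitz function of a standard exponential variable, for some $K$. Therefore $\bar M(y+b)\le e^{-b/K}\bar M(y)$ for $b\ge0$ and large $y$. This excludes slow variation. It also gives $M(da)\ge-\bar M'(a)\,da\ge K^{-1}\bar M(a)\,da$ on a right half-line. □

**LEMMA 5.3.** *If (7) holds, $h_n\to\infty$ and $M_{h_n}\to\nu$, then for $j\ge2$,*
$$\int s_{y_1}\cdots s_{y_j}\,dM_{h_n}\to\int s_{y_1}\cdots s_{y_j}\,d\nu<\infty.$$

PROOF. The contribution of $(-\infty,-K]$ to the left-hand side is at most $s(y_1+K)G(h_n+y_2)/G(h_n)$. By (7), this tends to zero as $K\to\infty$, uniformly in $n$. Now use a continuous cut-off function and monotone convergence. □

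**PROOF OF PROPOSITION 2.1.** (i) Put $\alpha=1/\gamma$. Then (7) holds, $G(h+y)/G(h)\to e^{-\alpha y}$, and $M_h\to\theta\alpha e^{-\alpha a}da/\mathbb EZ_+^\alpha$ as $h\to\infty$. Lemmas 2.1 and 5.3 give (3) at $x_l=e^{-\alpha y_l}$. Since $R(x,1)\to\theta q>\theta r(\alpha)=R(1,1)$ as $x\to\infty$, $R$ is nondegenerate.

(ii) Here $R(1,1)>0$, so (7) holds. Choose $b\in\mathbb R$ and $d>0$ with $s(b-d)>s(b)>0$. The ratio $G(y-d)/G(y)$ stays in $[1,C]$, where $R(1,\cdot)$ is constant. Hence
$$\int s_y(s_{y-d}-s_y)\,dM=o(G(y)),\qquad y\to\infty.$$
The integrand is nonnegative, and it is bounded away from zero on an interval of fixed length around $y-b$. By (7), $M(y,y+1]=o(\bar M(y))$, so $T_\sigma$ is slowly varying. Finally, for every $L$,
$$s(-L)^2\bar M(y+L)\le\int s_y^2\,dM\le q^2\bar M(y-L)+s(L)G(y).$$
Letting $y\to\infty$ and then $L\to\infty$ gives $q^2\bar M(y)/G(y)\to R(1,1)$. □

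We call $\nu$ a *local limit* if $M_{h_n}\to\nu$ for some $h_n\to\infty$. We call it *exponential* if $\nu(da)=ce^{-\alpha a}da$ for some $c,\alpha>0$.

**LEMMA 5.4.** *Suppose that $R$ exists and is nondegenerate. Then every sequence $h_n\to\infty$ has a subsequence along which $M_{h_n}$ converges. For each local limit $\nu$, there is a continuous nonincreasing function $\tau$ from $\mathbb R$ onto $(0,\infty)$, with $\tau(0)=1$, such that $G(h_n+y)/G(h_n)\to\tau(y)$ and:*

(a) *$\tau(y)\le C\tau(y+1)$, and $\tau(y+b)\le Ce^{-\varepsilon b}\tau(y)$ for all $b\ge0$ and some $\varepsilon>0$;*

(b) *$\nu[y,\infty)\asymp\tau(y)$;*

(c) *$\int s_{y_1}\cdots s_{y_j}\,d\nu=R_j(\tau(y_1),\dots,\tau(y_j))$ for each $j\ge2$ for which $R_j$ exists;*

(d) *$\int s_y\,d\nu=\theta\tau(y)$, where $\theta:=R(1,\infty)/q\in(0,1]$;*

(e) *$s(b)\tau(y-b)\le C\tau(y)$ for all $y,b$.*

*If every local limit is exponential, then the scales generate a power law.*

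PROOF. By nondegeneracy, $R(1,1)>0$, and $3\eta:=R(x,1)-R(1,1)>0$ for some $x>1$. For large $y$, take $y'<y$ with $G(y')=xG(y)$. Splitting the integral at $y\pm L$ gives
$$2\eta G(y)\le\int s_y(s_{y'}-s_y)\,dM\le s(L)xG(y)+M(y-L,y+L]+(q-s(-L))G(y).$$
For a large fixed $L$, it follows that $M(y-L,y+L]\ge\eta G(y)$. With (7), this yields $\bar M(y+2L)\le(1-c)\bar M(y)$ for large $y$. Hence $G(y+b)\le Ce^{-\varepsilon b}G(y)$ for $y,b\ge0$. So the measures $M_h$, $h\geq 0$, are bounded and tight on every right half-line, and convergent subsequences exist.

By Lemma 5.3,
$$\frac{G(h_n+y)}{G(h_n)}=\frac{\int s_y^2\,dM_{h_n}}{\chi(G(h_n+y))}\to\frac{\int s_y^2\,d\nu}{R(1,1)}=:\tau(y),$$
which is continuous in $y$. Parts (a) and (b) follow from the bounds on $G$ and $\bar M$, and (a) shows that $\tau$ is onto. Part (c) follows from (5) and Lemmas 2.1 and 5.3. Letting $y_2\to-\infty$ in (c), with $j=2$, gives (d); the bound $\theta\le1$ is Fatou's lemma. Part (e) follows from (b), (d) and $\int s_y\,d\nu\ge s(b)\nu[y-b,\infty)$.

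Suppose that $\nu(da)=ce^{-\alpha a}da$. By (c), (d) and (5),
$$c\,\mathbb EZ_+^\alpha/\alpha=\theta,\qquad r(\alpha)=R(1,1)/\theta.$$
By Lemma 5.1, these equations determine $\alpha$ and $c$. So if all local limits are exponential, they coincide. Then $\bar M(h+a)/G(h)\to\theta e^{-\alpha a}/\mathbb EZ_+^\alpha$ for all $a$, as required. □

It remains to solve equation (c). The next lemma replaces the usual condition of a zero-free Mellin transform. It works on the line $\operatorname{Re}z=\alpha/2$ and in $L^2$, where isolated zeros do no harm.

**LEMMA 5.5.** *Let $\alpha>0$, and suppose that $\nu[y,\infty)\le Ce^{-\alpha y}$ and $s(y)\le Ce^{-\alpha y}$ on $\mathbb R$. Then the functions $s_y$, $y\in\mathbb R$, span a dense subspace of $L^2(\nu)$.*

PROOF. The bounds imply that $s_y\in L^2(\nu)$. Let $F\in L^2(\nu)$ be orthogonal to every $s_y$, and put $\lambda(da)=e^{\alpha a/2}F(a)\nu(da)$. By Cauchy–Schwarz, $\sum_{n\in\mathbb Z}(|\lambda|[n,n+1))^2<\infty$. So $\lambda*\varphi\in L^2(\mathbb R)$ for every continuous $\varphi$ with compact support.

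The function $w(y)=e^{\alpha y/2}s(y)$ is bounded by $Ce^{-\alpha|y|/2}$. Its Fourier transform is thus analytic in a strip, and nonzero almost everywhere. Moreover, $(w*\lambda)(y)=e^{\alpha y/2}\int s_yF\,d\nu=0$. Hence $w*(\lambda*\varphi)=0$, which forces $\lambda*\varphi=0$. Since $\varphi$ is arbitrary, $F=0$. □

**LEMMA 5.6.** *In the setting of Lemma 5.4, if $\tau(y)=e^{-\alpha y}$, then $\nu$ is exponential.*

PROOF. Fix $x$ and put $\nu_x=e^{\alpha x}\nu(x+\cdot)$. By (c) and homogeneity, $\int s_ys_{y'}\,d\nu_x=\int s_ys_{y'}\,d\nu$ for all $y,y'$. Let $f$ be the density of $\nu_x-\nu$ with respect to $\nu_x+\nu$, so that $|f|\le1$. Then $fs_{y'}$ is orthogonal to every $s_y$ in $L^2(\nu_x+\nu)$.

By (b) and (e), Lemma 5.5 applies to $\nu_x+\nu$, so $fs_{y'}=0$. Letting $y'\to-\infty$ gives $\nu_x=\nu$. Thus $e^{\alpha a}\nu(da)$ is translation invariant. □

**PROOF OF THEOREM 2.3.** By Proposition 2.1(ii), $R$ is nondegenerate. Every local limit has $\tau(y)=e^{-y/\gamma}$. Apply Lemmas 5.6 and 5.4. □

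**PROOF OF THEOREM 2.1.** Sufficiency is Proposition 2.1(i). Conversely, let $R$ exist and be nontrivial. By Lemma 5.2 and Proposition 2.1(ii), it is nondegenerate. Let $\nu$ be a local limit. By Lemmas 5.4 and 5.6, it suffices to show that $V:=-\log\tau$ is linear. Lemma 5.2 gives
$$\nu(da)\ge c\,\tau(a)\,da.\tag{8}$$

*Step 1: Smoothness.* The Landau–Kolmogorov inequality on a half-line states that $\|f^{(N)}\|_\infty\le C_{N,n}\|f\|_\infty^{1-N/n}\|f^{(n)}\|_\infty^{N/n}$ for $0<N<n$. Applied to $s$ on $[y,\infty)$, it gives
$$|s^{(N)}(y)|\le C'_{N,n}\,s(y)^{1-N/n}.\tag{9}$$
With $n=2N$, part (d) and dominated convergence show that $y\mapsto s_y$ is a $C^\infty$ curve in $L^2(\nu)$. Hence $\tau(y)=\|s_y\|^2/R(1,1)$ is $C^\infty$. By (8),
$$\tau'(y)=\frac2{R(1,1)}\int s'(y-a)s(y-a)\,\nu(da)<0.$$
So $V$ is a $C^\infty$ diffeomorphism of $\mathbb R$.

*Step 2: Homogeneity of $R$.* For $N\ge1$, let $D_N(y)$ be the squared distance in $L^2(\nu)$ from $\partial_y^Ns_y$ to the span of $s_y,\dots,\partial_y^{N-1}s_y$. That is,
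$$D_N(y)=\min_P\int\big[(P(\partial)s)(y-a)\big]^2\,\nu(da),$$
where $P$ runs over the real monic polynomials of degree $N$.

We have $D_N(y)>0$. Otherwise, by (8), $s$ would solve a linear differential equation with constant coefficients on $\mathbb R$. Bounded solutions of such equations are trigonometric polynomials, and $s$ is not one.

Put $f_v=e^{v/2}s_{V^{-1}(v)}$. By (c),
$$\langle f_v,f_{v'}\rangle=R\big(e^{(v'-v)/2},e^{(v-v')/2}\big),$$
which depends only on $v-v'$. Therefore the Gram matrix of $f_v,f_v',\dots,f_v^{(N)}$ does not depend on $v$. Neither does the squared distance $d_N$ from $f_v^{(N)}$ to the span of the lower derivatives.

Now differentiate $s_y=e^{-V(y)/2}f_{V(y)}$. The spans of the derivatives of order less than $N$ agree. The coefficient of $f^{(N)}_{V(y)}$ in $\partial_y^Ns_y$ is $e^{-V(y)/2}V'(y)^N$. Thus
$$D_N(y)=d_N\,\tau(y)\,V'(y)^{2N},\qquad d_N>0.\tag{10}$$

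*Step 3: Translation.* Fix $y$ and $N$. Let $P$ attain the minimum in $D_N(y)$, and put $F=P(\partial)s$. We use the same $P$ at the points $y+x$:
$$\begin{aligned}\int_{-1}^1D_N(y+x)\,dx&\le\int_{-1}^1\!\int F(y+x-a)^2\,\nu(da)\,dx\\&=\int F(y-b)^2\,\nu[b-1,b+1]\,db\\&\le C\int F(y-b)^2\,\tau(b)\,db\le CD_N(y).\end{aligned}$$
The last line uses (a), (b) and (8), and *its constants do not depend on $N$*. By (10),
$$\int_{-1}^1\tau(y+x)\Big(\frac{V'(y+x)}{V'(y)}\Big)^{2N}dx\le C\tau(y)\qquad\text{for all }N.$$
Letting $N\to\infty$ gives $V'(y+x)\le V'(y)$ for $|x|\le1$. As $y$ is arbitrary, $V'$ is constant. □

The remaining proofs use a kernel with one sign change. Let $\ell=s^m(s-\rho)$, with $m\in\{1,2\}$ and $0<\rho<q$. Suppose that $|\ell(b)|\le Ce^{-\zeta b}$, and that $\int e^{\alpha b}\ell(b)\,db=0$ for some $\alpha\in(0,\zeta)$. Define
$$\psi(y)=e^{-\alpha y}\int_{-\infty}^ye^{\alpha b}\ell(b)\,db=-e^{-\alpha y}\int_y^\infty e^{\alpha b}\ell(b)\,db.$$
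Since $\ell$ is first nonnegative and then nonpositive, with $\ell(-\infty)>0$,
$$0\le\psi(y)\le C\min\{1,e^{-\zeta y}\},\qquad\psi(-\infty)>0,\qquad\big(e^{\alpha y}\psi(y)\big)'=e^{\alpha y}\ell(y).\tag{11}$$

**PROOF OF THEOREM 2.2.** By Proposition 2.1, we only need to show that (i) implies (ii). Let $\nu$ be a local limit. By Lemma 5.4, it suffices to show that $\nu$ is exponential.

*Step 1: The $s_y$ span a dense subspace.* Put $\Lambda(b)=\sup_y\tau(y-b)/\tau(y)$ for $b\ge0$. This function is submultiplicative, so by Fekete's lemma and (a),
$$\beta:=\lim_{b\to\infty}\frac{\log\Lambda(b)}b=\inf_{b>0}\frac{\log\Lambda(b)}b\in(0,\infty).$$
Together with (e), this gives
$$s(b)\le Ce^{-\beta b},\qquad\tau(-b)\le e^{(\beta+o(1))b}\quad\text{as }b\to\infty.\tag{12}$$

Let $\rho=R_3(1,1,1)/R(1,1)$ and $\ell=s^2(s-\rho)$. By (c), $\ell*\nu\equiv0$. Since $s$ takes values strictly between $0$ and $q$, this forces $0<\rho<q$. The function $I(z)=\int e^{zb}\ell(b)\,db$ is continuous on $(0,2\beta)$, and $I(0+)=\infty$.

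Suppose that $I(z)\ge0$ for some $z\in(\beta,2\beta)$. Then $\int_{-\infty}^xe^{zb}\ell(b)\,db$ is nonnegative for all $x$ and positive for all sufficiently negative $x$. By (12), we may apply Fubini's theorem to get
$$0=\int_{-\infty}^0e^{zy}(\ell*\nu)(y)\,dy=\int e^{za}\int_{-\infty}^{-a}e^{zb}\ell(b)\,db\,\nu(da).$$
By (b), the right-hand side is positive, a contradiction. Hence $I(\alpha)=0$ for some $\alpha\in(0,\beta]$.

Take $\psi$ as in (11), with $\zeta=2\beta$. By (b) and (12), $\psi*\nu$ is finite. The increment of $e^{\alpha y}(\psi*\nu)(y)$ over an interval equals the integral of $e^{\alpha y}(\ell*\nu)(y)$ over that interval, which is zero. So $\psi*\nu$ is a multiple of $e^{-\alpha y}$. Since $\psi\ge0$ and $\psi(-\infty)>0$, it follows that $\nu[y,\infty)\le Ce^{-\alpha y}$. Also $s(y)\le Ce^{-\alpha y}$, by (12). Lemma 5.5 now applies.

*Step 2: Three samples control all higher moments.* Fix $\lambda>0$. For each $y$, choose any point $\varphi(y)$ with $\tau(\varphi(y))=\lambda\tau(y)$. By (c) and homogeneity, the map
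$$Us_y=\lambda^{-1/2}s_{\varphi(y)}$$
preserves inner products. It thus extends to an isometry of $L^2(\nu)$. By (c), $s_y=s_{y'}$ in $L^2(\nu)$ whenever $\tau(y)=\tau(y')$. Since $\tau$ is onto, the range of $U$ contains every $s_y$. Hence $U$ is unitary.

Let $A_y$ be the bounded operator of multiplication by $s_y$. Homogeneity of $R_3$ gives
$$\langle A_{\varphi(y)}Us_{y'},Us_{y''}\rangle=R_3(\tau(y),\tau(y'),\tau(y''))=\langle A_ys_{y'},s_{y''}\rangle.$$
By Step 1, $U^*A_{\varphi(y)}U=A_y$. Because $U$ is unitary, $U^*A^n_{\varphi(y)}U=A_y^n$ for all $n\ge0$. Given $y$, take $\lambda=1/\tau(y)$ and $\varphi(y)=0$. Evaluating both quadratic forms at $s_y$ yields
$$\int s_y^{n+2}\,d\nu=\tau(y)\int s_0^{n+2}\,d\nu,\qquad n\ge0.\tag{13}$$

*Step 3: Conclusion.* Finite measures on $[0,q]$ are determined by their moments. So by (13), the image of $s_y^2\,d\nu$ under $s_y$ is $\tau(y)$ times the image of $s_0^2\,d\nu$ under $s_0$. Consequently,
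$$\nu\{s_y>x\}=\tau(y)\,\nu\{s_0>x\},\qquad0<x<q.$$
By continuity, $\{s>x\}=(-\infty,b_x)$ with $s(b_x)=x$, so the numbers $b_x$ are all distinct. We have shown that $\bar\nu(y-b_x)=\tau(y)\bar\nu(-b_x)$ for all $y$.

The set of $d$ for which $\bar\nu(y+d)/\bar\nu(y)$ does not depend on $y$ is a subgroup of $\mathbb R$. It contains all differences $b_x-b_{x'}$, so it is uncountable, and hence dense. The monotone function $\log(\bar\nu(\cdot)/\bar\nu(0))$ is additive on this subgroup. It is therefore linear on $\mathbb R$, and $\nu$ is exponential. □

### 5.2. Proofs from Section 3

**PROOF OF THEOREM 3.1.** Let $\ell=s(s-r(\alpha))$. By (5), $\int e^{\alpha b}\ell(b)\,db=0$, and (4) says that $\int e^{(\alpha+i\omega)b}\ell(b)\,db\ne0$ for $\omega\ne0$. Take $\psi$ as in (11), with $\zeta=\beta$.

(i) Put $\Psi=\psi*M$ and $\delta(y)=\chi(G(y))-r(\alpha)$. Then $\ell*M=\delta G$. By (7) and (11), $\Psi$ is bounded, $\Psi\ge cG$, and
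$$(\log\Psi)'(y)=-\alpha+\delta(y)\frac{G(y)}{\Psi(y)}\to-\alpha,\qquad y\to\infty.\tag{14}$$
Thus $\Psi(\log t)$ is regularly varying with index $-\alpha$. For $\beta'\in(\alpha,\beta)$, we also get $\Psi(y-b)\le Ce^{\beta'b}\Psi(y)$ for $y,b\ge0$. Hence, for $y\ge0$ and integers $K\geq 1$,
$$\int_{(-\infty,y-K]}\psi(y-a)\,M(da)\le C\sum_{n\ge K}e^{-\beta n}\bar M(y-n-1)\le Ce^{-(\beta-\beta')K}\Psi(y).\tag{15}$$
For a large fixed $K$, this is at most $\Psi(y)/2$. So $\Psi(y)\le C\bar M(y-K)$, and $\Psi\asymp G\asymp\bar M$ on $[0,\infty)$.

(ii) Every sequence $h_n\to\infty$ has a subsequence along which $M(h_n+\cdot)/\Psi(h_n)\to\nu$, where $\bar\nu(y)\le Ce^{-\alpha y}$. By (14) and (15), $(\psi*\nu)(y)=e^{-\alpha y}$. Put $\lambda(da)=e^{\alpha a}\nu(da)$ and $w(y)=e^{\alpha y}\psi(y)$. Then $\lambda$ has uniformly bounded mass on unit intervals, $w$ is integrable, and $w*\lambda\equiv1$. Moreover, $\int w>0$, and for $\omega\ne0$,
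$$\int e^{i\omega y}w(y)\,dy=-\frac1{i\omega}\int e^{(\alpha+i\omega)b}\ell(b)\,db\ne0.$$

By Wiener's theorem, if an integrable function has a zero-free Fourier transform, then convolution with it is injective on $L^\infty$. Apply this to $\lambda*\varphi-\int\varphi/\int w$, for continuous $\varphi$ with compact support. It follows that $\lambda(da)=da/\int w$. Therefore $\bar M(y)/\Psi(y)\to1/(\alpha\int w)$, and $T_\sigma$ is regularly varying with index $-\alpha$. Breiman's lemma gives $\theta=1$.

Under the rate condition, $\delta(y)=O(y^{-c})$, because $-\log G(y)\sim\alpha y$. So $\delta$ is integrable at infinity. By (14), $e^{\alpha y}\Psi(y)$ has a finite positive limit.

(iii) Let $M(da)=ce^{-\alpha a}(2+\cos\omega a)\,da$ on $(0,\infty)$. Its hazard rate is at least $\alpha/3$, so Assumption 2.2 holds. The function $e^{\alpha y}\bar M(y)$ is periodic and nonconstant for $y>0$, so $T_\sigma$ is not regularly varying.

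Extending the density to all of $\mathbb R$ changes $\ell*M$ and $G$ by $O(e^{-\beta y})$, and it makes $\ell*M$ vanish. Since $G(y)\ge ce^{-\alpha y}$ for large $y$, we get $\chi(u)\to r(\alpha)$. Finally, by (5),
$$e^{\alpha y}G(y)=c\Big(\frac{2\,\mathbb EZ_+^\alpha}\alpha+\operatorname{Re}\frac{e^{-i\omega y}\,\mathbb EZ_+^{\alpha+i\omega}}{\alpha+i\omega}\Big)+o(1),$$
which proves the last claim. □

**PROOF OF COROLLARY 3.1.** Sufficiency is Proposition 2.1(i). Conversely, suppose that $\chi(u)$ has a positive limit. Here $q=1$, and Lemma 5.2 gives $\int s_y(1-s_y)\,dM\ge cG(y)$ for large $y$. So the limit lies in $(0,1)$. By Theorem 3.1, it suffices to check that $r$ takes every value in $(0,1)$ at a point $\alpha$ where a higher moment is finite and (4) holds.

For $S(x)=x^{-\kappa}$, $x\ge1$, the ratio $\mathbb E(Z_1\wedge Z_2)^z/\mathbb EZ^z$ equals $2(\kappa-z)/(2\kappa-z)$. This is injective and maps $(0,\kappa)$ onto $(0,1)$. For the uniform distribution on $(0,1)$, the ratio is $2/(z+2)$, which is injective and maps $(0,\infty)$ onto $(0,1)$.

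After rescaling, every remaining case is uniform on $(e^{-L},e^L)$ for some $L>0$. Lemma 5.1 gives the range of $r$. Now $\mathbb E(Z_1\wedge Z_2)^z=2\,\mathbb E[Z^zS(Z)]$, and $S$ is affine on the support. So (4) fails at $z=\alpha+i\omega$ exactly when
$$\mathbb EZ^{z+1}=A\,\mathbb EZ^z,\qquad A:=\mathbb EZ^{\alpha+1}/\mathbb EZ^\alpha.$$
With $\xi=z+1$, this equation reads
$$\cosh L+\sinh L\,\coth(L\xi)=A(1+1/\xi).$$

As $\xi$ runs over the line $\operatorname{Re}\xi=v:=\alpha+1$, both sides move on circles centered on the real axis. The circles have the same rightmost point, which the right-hand side attains only at $\xi=v$. Their leftmost points are $\cosh(L(v+1))/\cosh(Lv)$ and $A$. These differ, since
$$\log A=\int_v^{v+1}\Big(L\coth(Lx)-\frac1x\Big)dx<\int_v^{v+1}L\tanh(Lx)\,dx.$$
Hence the circles meet only at their rightmost point, and (4) holds. □

### 5.3. Proofs from Section 4

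**PROOF OF THEOREM 4.1.** (i) Put $\alpha=1/\gamma$, choose $t_p$ with $T(t_p)=k/p$, and let $N_p(x)=k^{-1}\#\{i:X_i^{(p)}>t_px\}$. By (6),
$$0\le\frac{T(t_px)}{T(t_p)}-\mathbb EN_p(x)\le\frac1k.$$
Also, $\operatorname{var}N_p(x)\le\mathbb EN_p(x)/k$. So $N_p(x)\to x^{-\alpha}$ in $L^1$ for each $x>0$, and $X_{p-k:p}/t_p\to1$ in probability. Potter's bounds and dominated convergence give $\int_{1/2}^\infty\mathbb E|N_p(x)-x^{-\alpha}|\,dx/x\to0$. Hence, in probability,
$$\widehat\gamma=\int_{X_{p-k:p}/t_p}^\infty N_p(x)\,\frac{dx}x\to\gamma.$$

(ii) For $\varepsilon\in(0,1)$, choose $t_\pm$ with $T(t_\pm)=(1\pm\varepsilon)k/p$. By (6) and Chebyshev's inequality, with probability tending to one, each top-$k$ set contains the exceedances of $t_-$ in its sample and is contained in the exceedances of $t_+$. For the same reasons, the number of units exceeding $t_\pm$ in both samples, divided by $k$, tends to $(1\pm\varepsilon)r(\alpha)$ in probability. Thus $\widehat\chi\to r(\alpha)$ in probability. Now apply Lemma 5.1.

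(iii) By Theorem 2.1, $T$ is regularly varying with index $-\alpha=-1/\gamma$. Since $0\le T-T_p\le1/p$, we have $T_p\le T$, and $T_p(t)/T(t)\to1$ whenever $pT(t)\to\infty$. This is the heavy tail assumption of EH, and their Lemma 2.1 then gives the $R$-function assumption.

For stability, it remains to show that the average density $f_p$ satisfies $xf_p(x)\le CT(x)$ for large $x$. By (9) and the moment condition, $|s'(b)|\le C\min\{1,e^{-\beta'b}\}$ for some $\beta'>\alpha$. This bound is nonincreasing in $b$. So (6) and Potter's bounds give, for large $y$,
$$e^yf_p(e^y)\le C\int\min\{1,e^{-\beta'(y-a)}\}\,M(da)\le C\sum_{n\ge0}e^{-\beta'n}\bar M(y-n-1)\le CG(y).\qquad\square$$

## References

BEURLING, A. and HELSON, H. (1953). Fourier–Stieltjes transforms with bounded powers. *Math. Scand.* **1** 120–126.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press, Cambridge.

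BINGHAM, N. H. and INOUE, A. (1999). Ratio Mercerian theorems with applications to Hankel and Fourier transforms. *Proc. Lond. Math. Soc.* **79** 626–648.

BREIMAN, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10** 323–331.

CHARPENTIER, A. and SEGERS, J. (2007). Lower tail dependence for Archimedean copulas: Characterizations and pitfalls. *Insurance Math. Econom.* **40** 525–532.

DAMEK, E., MIKOSCH, T., ROSIŃSKI, J. and SAMORODNITSKY, G. (2014). General inverse problems for regular variation. *J. Appl. Probab.* **51A** 229–248.

DAOUIA, A., HACHEM, J. and STUPFLER, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. TSE Working Paper 1727.

DRASIN, D. and SHEA, D. F. (1976). Convolution inequalities, regular variation and exceptional sets. *J. Anal. Math.* **29** 232–293.

EINMAHL, J. H. J. and HE, Y. (2023a). Extreme value estimation for heterogeneous data. *J. Bus. Econom. Statist.* **41** 255–269.

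EINMAHL, J. H. J. and HE, Y. (2023b). Extreme value inference for heterogeneous power law data. *Ann. Statist.* **51** 1331–1356.

ENGELKE, S., OPITZ, T. and WADSWORTH, J. (2019). Extremal dependence of random scale constructions. *Extremes* **22** 623–666.

HE, Y. and EINMAHL, J. H. J. (2024). Extreme value inference for general heterogeneous data. CentER Discussion Paper, Tilburg Univ.

HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

HU, Y. and SCHENNACH, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76** 195–216.

HULT, H. and LINDSKOG, F. (2002). Multivariate extremes, aggregation and dependence in elliptical distributions. *Adv. in Appl. Probab.* **34** 587–608.

JACOBSEN, M., MIKOSCH, T., ROSIŃSKI, J. and SAMORODNITSKY, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for $\sigma$-finite measures and identification of stable laws. *Ann. Appl. Probab.* **19** 210–242.

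KRUSKAL, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18** 95–138.

LARSSON, M. and NEŠLEHOVÁ, J. (2011). Extremal behavior of Archimedean copulas. *Adv. in Appl. Probab.* **43** 195–216.

SCHMIDT, R. (2002). Tail dependence for elliptically contoured distributions. *Math. Methods Oper. Res.* **55** 301–327.
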